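# A Helly Theorem for Rigid Registration and Stitching

Claude

*Autonomous unpublished manuscript*

**Abstract.** If no rigid motion fits a set of correspondences to within a threshold ε, must a few of them already be in conflict? For planar registration and for panorama stitching, we show that four are always enough, provided the features in one image are more than 2ε apart. The constant 2 is sharp. One pair at any smaller positive distance allows minimal conflicts of arbitrarily large size (for stitching, as ε → 0).

The positive result holds for rigid motions in every dimension, and for rotations in dimension at least three. If no minimal sample can be made degenerate within the tolerances, every conflict contains one of size at most d + 1, where d is the dimension of the group. Under the same condition and for fixed d, consistency of n correspondences can be decided in expected linear time. If at most k ≤ n/2 of them are outliers, an optimal fit is found with constant probability in expected time O(n(k+1)^d).

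## 1 Introduction

Enqvist, Ask, Kahl and Åström [1] showed that, under mild regularity conditions, a model with the fewest outliers appears among the Karush-Kuhn-Tucker (KKT) points of subproblems with at most d residuals. Here d is the number of model parameters. No convexity is required, and the resulting algorithm takes O(n^{d+1}) time.

So small subproblems can produce a solution when there is one. We ask whether they can also prove that there is none. For triangulation they can, since the constraints are convex cones and Helly's theorem applies. For two other problems in [1], rigid registration and stitching, the prospects look poor. The motions that fit one correspondence contain a non-contractible circle, so no change of coordinates makes the constraint convex.

The answer turns out to depend on whether the tolerance discs around the features overlap. If they are disjoint, these problems have the same Helly number as a convex problem with three unknowns. If a single pair is allowed to overlap, they have no Helly number at all. Disjointness concerns one image only, is independent of the matches, and can be enforced by non-maximum suppression.

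### 1.1 Related Work

For quasiconvex residuals [3], small conflicts are the basis of outlier removal [4] and of exact methods that are fast when outliers are few [5–7]. These guarantees do not cover rotations, for which the enumeration methods of [1, 2] are available. In computational geometry, the outlier-free problem is called approximate congruence with a given labelling, and the classical planar algorithms take roughly cubic time [8, 9]. Disjoint tolerance regions are used in [10] for the problem with unknown matches. We know of no earlier Helly theorem for fitting rigid motions with a fixed positive tolerance.

The closest precedent concerns line fitting. Danzer [11] proved that disjoint unit discs have a line transversal if every five of them do. The extension to balls in [12] first proves that solution sets are contractible and then applies a topological Helly theorem. We follow that plan, using the idea from [13] that small subfamilies may be allowed some homology. The passage from Helly theorems to linear-time algorithms is due to Amenta [14]. Our sampling step is that of Clarkson and Shor [15], and bounds of the same kind for general LP-type problems appear in [16].

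The new ingredient is Lemma 1, a global inequality that holds for every choice of weights. Its proof starts from the standard analysis of least-squares registration [17] and uses the Cauchy–Binet expansion of a least-squares fit, an idea going back to Jacobi. Small residuals are known to imply global optimality in other least-squares problems [18, 19], but those results give no Helly number.

## 2 Problem Formulation

Let G be one of the following groups acting on ℝ^m. The number s is the size of a minimal sample: only the identity fixes s independent points.

| G | d = dim G | s | "independent" means |
|---|---|---|---|
| rigid motions SE(m), m ≥ 2 | m(m+1)/2 | m | affinely independent |
| rotations SO(m), m ≥ 3 | m(m−1)/2 | m − 1 | linearly independent |

A correspondence consists of points x_i, y_i ∈ ℝ^m and a threshold ε_i > 0. Its residual is

$$r_i(\theta)=\|\theta y_i-x_i\|,\qquad \theta\in G .$$

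It is an inlier if r_i(θ) ≤ ε_i, that is, if θy_i lies in the closed ball B_i with centre x_i and radius ε_i. For T ⊆ {1, …, n}, put

$$C_T=\{\theta: r_i(\theta)\le\epsilon_i\ \text{for all } i\in T\},\qquad U_T=\{\theta: r_i(\theta)<\epsilon_i\ \text{for all } i\in T\}.$$

For non-empty T, the set C_T is compact. We call T *consistent* if C_T ≠ ∅, and a *conflict* otherwise. A conflict is *minimal* if all its proper subsets are consistent.

**Condition 1.** *Any s or fewer points, taken from distinct balls B_i, are independent.*

The condition does not involve the y_i. By compactness, it survives a slight enlargement of the thresholds.

**Example 1 (Planar registration).** For SE(2) we have d = 3. Condition 1 says that the discs are pairwise disjoint.

**Example 2 (Stitching).** Given unit vectors x̂_i, y_i ∈ ℝ³, we seek θ ∈ SO(3) with ∠(θy_i, x̂_i) ≤ α_i, where α_i < π/2. This is the constraint above with x_i = x̂_i / cos α_i and ε_i = tan α_i. Seen from the origin, B_i covers exactly the cap of radius α_i around x̂_i. So d = 3, and Condition 1 says that the viewing lines spanned by x̂_i and x̂_j make an angle larger than α_i + α_j.

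**Example 3 (Registration in space).** For SE(3) we have d = 6. If n ≥ 3, Condition 1 says that no line meets three of the balls.

## 3 Main Result

### 3.1 Main Theorem

**Theorem 1.** *Under Condition 1, every conflict contains a conflict of size at most d + 1. For each G, the number d + 1 is best possible, even with equal thresholds.*

We need two lemmas.

**Lemma 1.** *Assume Condition 1. Let T be non-empty and let $L=\sum_{i\in T}\mu_i r_i^2$ with all μ_i > 0. If θ ∈ C_T is a critical point of L on G, then for every θ′ ∈ G,*

$$L(\theta')\ \ge\ L(\theta)+\tfrac12\sum_{i\in T}\mu_i\|\theta' y_i-\theta y_i\|^2 .\tag{1}$$

*Proof.* Put z_i = θy_i and e_i = z_i − x_i. Let z′_i = x_i − e_i be the reflection of z_i in the centre of its ball. Every point p satisfies

$$\|p-x_i\|^2-\|z_i-x_i\|^2-\tfrac12\|p-z_i\|^2=\tfrac12\left(\|p-z_i'\|^2-\|z_i-z_i'\|^2\right).$$

Write θ′θ⁻¹ as z ↦ Rz + t, with t = 0 for SO(m). Then (1) is equivalent to

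$$\sum\mu_i\|Rz_i+t-z_i'\|^2-\sum\mu_i\|z_i-z_i'\|^2\ \ge\ 0.\tag{2}$$

*Reduction to one plane.* For SE(m), criticality with respect to translations gives Σμ_i e_i = 0. The z_i and the z′_i then have the same weighted centroid, and we take it as the origin. For both groups, criticality with respect to rotations says that Σμ_i z_i e_iᵀ is symmetric. Hence so is

$$K=\sum\mu_i z_i z_i'^{\,T}=\sum\mu_i z_iz_i^T-2\sum\mu_i z_ie_i^T .$$

Suppose that R rotates mutually orthogonal planes, with orthogonal projections P_l, by angles φ_l. Since K is symmetric, the left side of (2) equals

$$\|t\|^2\sum\mu_i+2\operatorname{tr}((I-R)K)=\|t\|^2\sum\mu_i+2\sum_l(1-\cos\varphi_l)\operatorname{tr}(P_lK).$$

Each tr(P_l K) is at least the sum of the two smallest eigenvalues of K. It therefore suffices to show tr(PK) ≥ 0 when P projects onto a plane Π spanned by two eigenvectors of K.

*Expansion over small subsets.* Let Q = I − P. Put q_i = Qz′_i for SO(m), and q_i = (1, Qz′_i) for SE(m). From PKQ = 0 and the choice of origin,

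$$\sum\mu_i(Pz_i)\,q_i^T=0.\tag{3}$$

The q_i span a space of some dimension ν ≤ s − 1. Express them in a basis of that space, so that A = Σμ_i q_i q_iᵀ is a positive definite ν × ν matrix. (If ν = 0, then det A = 1.) For a ∈ Π, the matrix

$$\sum\mu_i\begin{pmatrix}q_i\\ a^Tz_i\end{pmatrix}\begin{pmatrix}q_i\\ a^Tz_i'\end{pmatrix}^{T}$$

is block triangular by (3). Its determinant is det A · Σμ_i (aᵀz_i)(aᵀz′_i). We also compute this determinant by the Cauchy–Binet formula, expanding each minor along its last row. Summing over an orthonormal basis of Π gives

$$\det A\cdot\operatorname{tr}(PK)=\sum_{J\subseteq T,\ |J|=\nu+1}\Big(\prod_{i\in J}\mu_i\Big)\Big\langle\sum_{i\in J}\lambda_i^JPz_i,\ \sum_{i\in J}\lambda_i^JPz_i'\Big\rangle .\tag{4}$$

The cofactors $\lambda_i^J$ depend only on the q_i, and they satisfy $\sum_{i\in J}\lambda_i^Jq_i=0$.

*No term is negative.* Fix J and drop it from the notation. With c = Σλ_i Px_i and e = Σλ_i Pe_i, the inner product in (4) is ‖c‖² − ‖e‖². Suppose it is negative. Then λ ≠ 0, and after identifying Π with ℂ we have c = −ζe for some complex ζ with |ζ| < 1. The points

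$$p_i=x_i-Qe_i+\zeta\,Pe_i,\qquad i\in J,$$

satisfy ‖p_i − x_i‖ ≤ ‖e_i‖, so p_i ∈ B_i. Moreover,

$$\sum\lambda_iQp_i=\sum\lambda_iQz_i'=0,\qquad \sum\lambda_iPp_i=c+\zeta e=0,$$

and for SE(m) also Σλ_i = 0. These ν + 1 ≤ s points are dependent, contrary to Condition 1. Hence tr(PK) ≥ 0. □

**Lemma 2.** *Assume Condition 1, and let T and U_T be non-empty. If |T| ≥ s, then U_T is contractible. If |T| < s, it is homotopy equivalent to a connected manifold of dimension at most d − s.*

*Proof.* The function

$$\Phi=-\sum_{i\in T}\log(\epsilon_i^2-r_i^2)$$

is smooth on U_T and has compact sublevel sets, so it has a minimum. Let θ be any critical point. Then θ is also critical for L with the weights μ_i = 1/(ε_i² − r_i(θ)²). Each term of Φ is a convex function of r_i². So by Lemma 1, for all θ′ ∈ U_T,

$$\Phi(\theta')-\Phi(\theta)\ \ge\ L(\theta')-L(\theta)\ \ge\ \tfrac12\sum\mu_i\|\theta'y_i-\theta y_i\|^2 .\tag{5}$$

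Thus every critical point is a global minimizer, and the critical set is

$$Z=\{\theta':\theta'y_i=\theta y_i\ \text{for all } i\in T\}.$$

This is a coset of the subgroup that fixes the points θy_i. The Hessian at θ of the right side of (5) has the tangent space of Z as its kernel. Hence Φ is a proper Morse–Bott function whose only critical manifold is its minimum, and the gradient flow retracts U_T onto Z.

By Condition 1, Z is a point if |T| ≥ s. Otherwise the points θy_i are independent, and Z is a copy of SO(s + 1 − |T|). This group is connected, and its dimension is at most s(s−1)/2 = d − s. □

*Proof (Theorem 1).* Enlarge the thresholds so slightly that Condition 1 still holds and every conflict remains a conflict. The consistent sets are then exactly those with U_T ≠ ∅.

Fix a set S of correspondences. Let Δ_S be the simplicial complex of its consistent subsets, and let $W=\bigcup_{i\in S}U_{\{i\}}$. We claim that, with rational coefficients,

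$$H_p(\Delta_S)=0\quad\text{for all } p\ge d.\tag{6}$$

First, W has no compact component. Such a component would be open and closed, hence all of G. This is impossible for SE(m), which is not compact. For SO(m), let A_i be the radial projection of B_i to the unit sphere. The normalized Haar measure of $U_{\{i\}}$ is at most the normalized area of A_i. Since s ≥ 2, Condition 1 makes all the caps ±A_i pairwise disjoint, so W has measure at most 1/2. In both cases it follows that H_p(W) = 0 for p ≥ d.

Now consider the Mayer–Vietoris spectral sequence of the open cover,

$$E^1_{p,q}=\bigoplus_{T\subseteq S,\ |T|=p+1}H_q(U_T)\ \Longrightarrow\ H_{p+q}(W).$$

All non-empty U_T are connected, so $E^2_{p,0}=H_p(\Delta_S)$. From the second page on, no differential enters this position. Those leaving it end in subquotients of sums of groups H_q(U_T) with q ≥ 1 and q + |T| = p.

For p ≥ d these groups vanish by Lemma 2, since either |T| ≥ s or q > d − s. Hence $H_p(\Delta_S)=E^\infty_{p,0}$ is a quotient of H_p(W) = 0. This proves (6).

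If S is a minimal conflict, then Δ_S is the boundary of a simplex, a sphere of dimension |S| − 2. By (6), |S| ≤ d + 1.

For optimality, view the Lie algebra of G as a space of vector fields ξ on ℝ^m. The functionals ξ ↦ ⟨v, ξ(y)⟩ span its dual. So for d + 1 generic pairs (y_i, v_i), any d of the functionals are linearly independent, and any s of the y_i are independent. Scale the v_i to unit length, and choose their signs so that a positive combination of the functionals vanishes.

Put x_i = y_i − ρv_i, with ρ so small that the balls of radius ρ satisfy Condition 1. At the identity all residuals equal ρ, and Lemma 1 gives max_i r_i ≥ ρ throughout G. However, any d of the residuals have independent gradients at the identity and can be decreased together. A common threshold slightly below ρ therefore gives a minimal conflict of size d + 1. □

The last construction also works with unit vectors, as in Example 2. Take v_i tangent to the sphere at y_i, and obtain x̂_i by moving an angle ρ from y_i in the direction −v_i.

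### 3.2 KKT Points Are Minimizers

In [1], an auxiliary goal function selects a solution, and this solution is shown to be a KKT point of a small subproblem. With Condition 1 and a suitable goal function, it is the unique minimizer of such a subproblem. No constraint qualification is needed.

**Theorem 2.** *Assume Condition 1.*

*(a) A local minimizer of max_i r_i/ε_i with value at most 1 is a global minimizer.*

*(b) Let S be consistent, let T₀ ⊆ S have size s, and put $f=\sum_{i\in T_0}r_i^2$. There are θ_S ∈ C_S and I ⊆ S with |I| ≤ d such that θ_S is the unique minimizer of f on C_I. In particular, it is the unique minimizer on C_{S′} whenever I ⊆ S′ ⊆ S.*

*Proof.* (a) A local minimizer θ is critical for some L = Σμ_i r_i². Here the sum runs over indices attaining the maximum, μ_i ≥ 0, and Σμ_i ε_i² = 1. Apply Lemma 1 to the terms with positive weight. For every θ′,

$$\max_i \frac{r_i(\theta')^2}{\epsilon_i^2}\ \ge\ L(\theta')\ \ge\ L(\theta)=\max_i \frac{r_i(\theta)^2}{\epsilon_i^2} .$$

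(b) Take η > 0 so small that the thresholds (1+η)ε_i satisfy Condition 1. Let θ_η minimize f subject to these relaxed constraints for i ∈ S. By the Fritz John conditions, θ_η is critical for μ₀f + Σμ_i r_i². The multipliers are non-negative and not all zero, and μ_i > 0 only for active constraints.

If μ₀ = 0, then by Lemma 1 the minimum of Σμ_i r_i² over G is (1+η)²Σμ_i ε_i². Any point of C_S contradicts this. So we may take μ₀ = 1. By Carathéodory's theorem for cones, as in [1], we may also assume that the set I_η of indices with μ_i > 0 has at most d elements.

Apply Lemma 1 to f + Σμ_i r_i². For $\theta\in C_{I_\eta}$ and i ∈ I_η we have r_i(θ) ≤ r_i(θ_η). Therefore

$$f(\theta)\ \ge\ f(\theta_\eta)+\tfrac12\sum_{i\in T_0}\|\theta y_i-\theta_\eta y_i\|^2 .$$

Let η → 0 along a sequence on which I_η = I is constant and θ_η converges to some θ_S ∈ C_S. The inequality then holds on C_I with θ_S in place of θ_η. The s points θ_S y_i, i ∈ T₀, are independent, so the sum vanishes only for θ = θ_S. □

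## 4 An Algorithm

We fix G and, as in [1], count the solution of an algebraic problem of constant size as one step. Let k\* be the smallest possible number of outliers.

**Theorem 3.** *Assume Condition 1.*

*(a) In expected time O(n), one can find either a motion without outliers or a conflict of size at most d + 1.*

*(b) A motion with k\* outliers can be found in expected time $O((d+1)^{k^*}n)$.*

*(c) Given k with k\* ≤ k ≤ n/2, and 0 < δ ≤ 1/2, Algorithm 1 finds such a motion with probability at least 1 − δ in expected time $O(n(k+1)^d\log(1/\delta))$.*

> **Algorithm 1.** Optimum Search with Few Outliers
>
> Repeat Θ((k+1)^d log(1/δ)) times:
> 1. Draw a uniformly random set T₀ of s correspondences.
> 2. Form S by adding each other correspondence to T₀ independently with probability 1/(k+1).
> 3. If S is consistent, minimize $\sum_{i\in T_0}r_i^2$ on C_S, and count the outliers of the minimizer in the full data.
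>
> Return the motion with the lowest count.

*Proof.* We may assume n ≥ 2s, since otherwise the problem has constant size.

(a) Fix any T₀ of size s. For a set S of other correspondences, let w(S) be the minimum of f on $C_{S\cup T_0}$, or +∞ if this set is empty. We check that w defines an LP-type problem.

Clearly w is monotone. By the uniqueness in Theorem 2(b), adding a constraint raises a finite value exactly when the minimizer violates that constraint. Also, two nested sets with the same finite value have the same minimizer. This is the locality axiom, which holds trivially for the value +∞. Finally, every S has a subset of size at most d + 1 with the same value. This follows from Theorem 2(b) for finite values and from Theorem 1 for +∞.

LP-type problems with bases of bounded size are solved in expected linear time [20]. If the value is +∞, the basis together with T₀ is a conflict of bounded size. A search through its subsets finds a conflict of size at most d + 1.

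(b) Run (a). If it returns a conflict, every motion has an outlier in that conflict, so we branch on which member to delete. Iterative deepening reaches an optimal solution after $O((d+1)^{k^*})$ calls.

(c) Let S\* be an optimal inlier set. As |S\*| ≥ n/2, the event T₀ ⊆ S\* has probability bounded below by a positive constant. Given such a T₀, let I be the set that Theorem 2(b) provides for S\*. We have I ⊆ S ⊆ S\* with probability at least

$$(k+1)^{-d}\Big(1-\frac1{k+1}\Big)^{k}\ \ge\ \frac1{e\,(k+1)^d}.$$

In that case step 3 returns $\theta_{S^*}$, which is optimal. Each round takes expected time O(n) by the proof of (a). □

## 5 Application: Planar Registration and Stitching

Consider Examples 1 and 2 with a common threshold ε. For stitching, ε now denotes the angular threshold, and the distance between two features is the angle between their viewing lines.

If all features x_i are more than 2ε apart, then the data are consistent as soon as every four correspondences are. For constant success probability, Algorithm 1 takes expected time O(n(k+1)³), compared with O(n⁴) in [1]. The next theorem shows that the distance 2ε cannot be lowered.

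**Theorem 4.** *Let 0 < κ < 2 and n ≥ 5. For planar registration there is a minimal conflict of size n in which two features are at distance κε, and all other pairs are more than 2ε apart. The same holds for stitching whenever ε < π/(4n).*

The close pair will confine the motion to the region between two branches of a hyperbola. The other correspondences will confine it to a polygon just outside that region.

*Proof.* The construction depends on a small parameter η ≥ 0. We use coordinates (w, u, φ) near the identity, put ρ = ‖(w, u, φ, η)‖, and write the constraints as h_i ≤ 0.

*The close pair.* Let a = κε/2 and b = ε − a − η² > 0.

In the plane ℂ, take x₁ = −a, x₂ = a, y₁ = b and y₂ = −b. Write θy = e^{iφ}y + w + iu and h_i = r_i² − ε². Then

$$h_1+h_2=2\left(w^2+u^2-ab\,\varphi^2-2\epsilon\eta^2\right)+O(\rho^3),\qquad h_1-h_2=4\epsilon w+O(\rho^2).$$

For stitching, take x̂₁,₂ = (∓sin a, 0, cos a) and y₁,₂ = (±sin b, 0, cos b). Let θ have rotation vector (u, w, φ), and put h_i = cos ε − x̂_iᵀθy_i. This is a positive multiple of r_i² − ε_i² in Example 2. Then

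$$h_1+h_2=w^2\cos\epsilon+u^2\cos a\cos b-\varphi^2\sin a\sin b-2\eta^2\sin\epsilon+O(\rho^3),$$

$$h_1-h_2=2w\sin\epsilon+O(\rho^2).$$

In both cases we can rescale u, φ and η so that, with constants c₁, c₂ > 0,

$$h_1+h_2=c_1w^2+u^2-\varphi^2-\eta^2+O(\rho^3),\qquad h_1-h_2=c_2w+O(\rho^2).\tag{7}$$

*The polygon.* Take the convex hull of n − 2 points on the curve u = √(1+φ²), and shift it slightly in the positive u direction. We obtain a polygon

$$\Gamma=\{(u,\varphi):\ \ell_j(u,\varphi)\le\beta_j,\ j=3,\dots,n\}$$

on which u² − φ² > 1. Each linear form ℓ_j has a non-zero u-coefficient.

For each j there is a point (u_j, φ_j) with u_j² − φ_j² < 1 that strictly satisfies all the inequalities except the j-th. To find it before the shift, extend a neighbouring edge a little beyond its common vertex with edge j, and perturb the endpoint. Strict convexity of the curve places this point below the curve. A small enough shift preserves all the strict inequalities.

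*The other correspondences.* In the plane, ℓ_j is a multiple of the vertical velocity of the points on a certain vertical line. On the sphere, it is a multiple of the velocity along a certain great circle of the points on that circle.

Choose the j-th feature on this line or circle, more than 2ε from all earlier features. On the sphere, each earlier feature excludes arcs of total length at most 8ε, and 8nε < 2π, so there is room.

Place y_j on the same line or circle, at distance ε from the feature, and then displace it along the line or circle by a multiple of η. With the right choice of side and multiple,

$$h_j=\gamma_j\left(\ell_j(u,\varphi)-\beta_j\eta\right)+O(\rho^2),\qquad\gamma_j>0.\tag{8}$$

*Proper subsets are consistent for small η > 0.* Suppose correspondence j ≥ 3 is removed. Take (u, φ) = η(u_j, φ_j), and use the implicit function theorem to choose w = O(η²) with h₁ = h₂. By (7) and (8), all remaining constraints hold.

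If correspondence 1 or 2 is removed, let (u, φ) be η times an interior point of Γ. Take w = η in the first case and w = −η in the second.

*The full set is a conflict for small η > 0.* Suppose instead that there are solutions θ_η for a sequence η → 0. A subsequence converges to a solution θ₀ for η = 0.

For η = 0, the identity satisfies h_j = 0 for all j ≥ 3. Since Γ is bounded, a positive combination of the ℓ_j vanishes, so the identity is critical for a positive combination of these r_j². The correspondences 3, …, n satisfy Condition 1. Lemma 1 then shows that θ₀ fixes y₃, …, y_n, so θ₀ is the identity.

Thus ρ → 0. Along a further subsequence, (w, u, φ, η)/ρ tends to a unit vector $(\bar w,\bar u,\bar\varphi,\bar\eta)$. Since h₁, h₂ ≤ 0, we have |h₁ − h₂| ≤ |h₁ + h₂| = O(ρ²). Now (7) and (8) give

$$\bar w=0,\qquad \bar u^2-\bar\varphi^2\le\bar\eta^2,\qquad \ell_j(\bar u,\bar\varphi)\le\beta_j\bar\eta\quad(j\ge3).$$

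If $\bar\eta=0$, the boundedness of Γ forces the unit vector to be zero. If $\bar\eta>0$, then $(\bar u,\bar\varphi)/\bar\eta$ is a point of Γ with u² − φ² ≤ 1. Both cases are impossible. □

## 6 Concluding Discussion

Under Condition 1, fitting a rigid motion has the Helly number of a convex problem and admits the same kind of algorithms. We end with some consequences and limits. No experiments are reported.

*Bounding the outlier rate.* Property (6) says that the complex of consistent sets is d-Leray. Suppose that such a complex on n vertices contains a fraction 1 − τ of all (d+1)-subsets. By Kalai's fractional Helly theorem, in the form given in [21], it then has a face with at least ⌊(1 − τ^{1/(d+1)})n⌋ vertices. For stitching with separated features, if a fraction τ of the quadruples are conflicts, the optimal outlier rate is therefore at most τ^{1/4}, up to rounding.

*Multiple matches.* Theorem 1 remains true if Condition 1 is required only within each consistent subset. Indeed, in a minimal conflict of size above d + 1, all subsets of size at most s are consistent, so that conflict would satisfy Condition 1. This allows several mutually inconsistent candidate matches for one feature.

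*Higher dimensions.* For dense point clouds in space, Condition 1 is much more restrictive than disjointness. Apart from tangencies, however, it is necessary for Lemma 2. If the interiors of s balls contain dependent points, take these points as the y_i. Then U_T contains a full circle of rotations fixing them, and this circle is not contractible in G. We have proved that the Helly number becomes unbounded only for the two problems of Section 5.

*Planar camera motion.* Lemma 1 relies on the group acting on the data by isometries. It does not cover the epipolar residuals in the third application of [1]. Whether some separation condition gives a Helly theorem there remains open.
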